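# Computational Limits of Estimating the Low-Rank Halo MNL

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Halo Multinomial Logit (MNL) of Ko and Li is a choice model computed by one unnormalized self-attention head. Its appeal is that $m$ products should require about $m$ transactions, against $m^2$ for the full Halo MNL. We ask whether tractable estimators can realize this saving when the distribution of assortments is arbitrary.

Suppose that halo utilities are bounded by $B\ge 1$ and that $n\ge m$ transactions are observed, with both $B$ and $n$ polynomial in $m$. At constant rank, exhaustive search has squared prediction error $\tilde O(m/n)$. We give a polynomial-time estimator with error $\tilde O(\min\{1,B\sqrt{m/n},m^2/n\})$. We prove unconditionally that low-degree estimators cannot improve this rate by any polynomial factor, even at rank two. At rank one with $B\ge\sqrt m$, they need $m^{2-o(1)}$ transactions to reach small constant error. Assuming that 4-sparse learning with errors is hard at inverse-polynomial noise, we prove the same $m^{2-o(1)}$ bound for every polynomial-time estimator, at rank $O(\log m)$ with $B\ge m^2$. The lower bounds place no restriction on the type of model that the estimator outputs.

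## 1. Introduction

A retailer holds a log of the assortments it has offered and the products that customers chose. It believes that products affect one another's appeal. The Halo MNL (Maragheh et al., 2018) gives each such effect its own parameter, so fitting it takes about $m^2$ transactions. Ko and Li (2023) propose restricting the matrix of effects to rank $r$, which turns the model into a self-attention head. Their guarantee is that, with about $rm\log m$ transactions, the regularized likelihood has a local maximum near the truth. They note that other stationary points may exist.

This leaves the retailer's question open: can an accurate model be *computed* from that much data? Non-convexity alone does not settle it, since one may use a wider network, a convex relaxation, or a different model altogether.

We identify an obstacle in the assortments themselves. If a log consists of close contests, then large halo effects nearly cancel in every transaction. The cancellation is a joint property of at least four products, and detecting it resembles solving a random system of four-variable equations. The known efficient methods for such systems need about $m^2$ equations, which is the cost of the full Halo MNL.

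Our contributions, summarized in Table 1, are as follows.

1. *A quadratic barrier at rank one.* When $B\ge\sqrt m$, low-degree estimators need $m^{2-o(1)}$ transactions in the worst case, although $O(m\log m)$ suffice statistically.
2. *Matching rates.* At constant rank $r\ge2$, our low-degree lower bound matches our polynomial-time estimator simultaneously in $m$, $n$ and $B$, up to an arbitrarily small power of $m$. In particular, low-degree estimators miss the rate $rm/n$ even when $B=1$.
3. *A barrier for all efficient estimators.* Under a sparse learning with errors (LWE) assumption, no polynomial-time estimator gains a polynomial factor over the full Halo MNL in the worst case. This holds at rank $O(\log m)$, provided that $B\ge m^2$ or $n\ge m^6$.

**Table 1.** Worst-case squared prediction error. Here $\delta\in(0,1)$ is any constant.

| Estimators | Rank | Error | Result |
|---|---|---|---|
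| Unrestricted | $r$ | $\tilde O(rm/n)$ | Proposition 1 |
| Polynomial time | $r$ | $\tilde O(\min\{B\sqrt{rm/n},\,m^2/n\})$ | Theorem 3 |
| Low degree | $1$ | $\Omega(1)$ if $n\le m^{-\delta}\min\{mB^2,m^2\}$ | Theorem 1(a) |
| Low degree | $2$ | $\Omega(m^{-\delta}\min\{1,B\sqrt{m/n},\,m^2/n\})$ | Theorem 1(b) |
| Polynomial time, assuming sparse LWE | $O(\log m)$ | $\Omega(\min\{1,m^{2-\delta}/n\})$ if $B\ge m^2$ or $n\ge m^6$ | Theorem 2 |

## 2. Related Work

Attention-based choice models have been developed further for prediction (Zhang et al., 2026) and for optimization once the model is known (An et al., 2025). We discuss the two lines of work closest to our estimation question.

### 2.1 Relation to the Halo MNL

Seshadri et al. (2019) study essentially the same model under the name *context-dependent random utility model*. They introduce a low-rank version and prove convergence rates for the full-rank one. Kallus and Udell (2016) and Negahban et al. (2018) obtain fast rates for nuclear-norm estimators of low-rank customer-by-product matrices, using randomly sampled assortments. The lower bounds of Ko and Li (2023) are information-theoretic. We know of no earlier lower bound for this model that separates the data needed statistically from the data needed computationally.

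Our estimator adapts the matrix prediction method of Hazan et al. (2012) to arbitrary assortments by whitening them first.

### 2.2 Relation to Computational Lower Bounds

In sparse regression, Zhang et al. (2014) show conditionally that efficient estimators with sparse output cannot attain the statistical rate. Buhai et al. (2024) and Kelner et al. (2024) allow arbitrary output, using designs that are nearly orthogonal to the hidden signal. Our close contests follow that principle. Daniely et al. (2013) and Barak and Moitra (2016) derive sample barriers from random constraint satisfaction, for agnostic classification and noisy tensor completion. Here the unknown is a matrix and the model is exactly specified.

Low-degree estimation was formalized by Schramm and Wein (2022). We show that a natural basis is almost orthonormal, a strategy also used by Carpentier et al. (2025). The proof uses expansion arguments familiar from random constraint satisfaction (Kothari et al., 2017) and the moment method of Janson et al. (2004). Comparing nearly equal integers is a classical device in threshold complexity (Goldmann et al., 1992). Sparse LWE was introduced by Jain et al. (2024), and the version with unit coefficients is studied by Bangachev et al. (2024).

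## 3. Choice Models and Their Estimators

An assortment is a nonzero vector $a\in\{0,1\}^m$. The Halo MNL with matrix $H$ chooses product $i$ with probability

$$p_H(a)_i=\frac{a_i\exp((Ha)_i)}{\sum_j a_j\exp((Ha)_j)}.$$

The Low-Rank Halo MNL has $H=\operatorname{diag}(\alpha)+UV^\top$ with $U,V\in\mathbb R^{m\times r}$. We call $\alpha_i$ the *base utility* of product $i$, and $(UV^\top a)_i$ its *halo utility*.

Throughout, $C\ge3$ is a fixed constant, $m$ is sufficiently large, and

$$m\le n\le m^C,\qquad 1\le B\le m^C,\qquad A=B+2(C+1)\log m.$$

An *instance* consists of such a matrix $H$ and a distribution $\mathcal A$ over assortments. It belongs to $\mathcal M(r,B)$ if

- $\|\alpha\|_\infty\le A$;
- the entries of $UV^\top$ have magnitude at most $B$; and
- $\|UV^\top a\|_\infty\le B$ for every $a$ in the support of $\mathcal A$.

An estimator knows $r$ and $B$. It receives $n$ independent transactions $(a_k,y_k)$, with $a_k\sim\mathcal A$ and choice $y_k\sim p_H(a_k)$, written as a unit vector. Given a fresh assortment $a_0\sim\mathcal A$, it returns any vector $\hat p(a_0)\in\mathbb R^m$. Its *risk* is

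$$\mathcal R=\mathbb E\,\|\hat p(a_0)-p_H(a_0)\|_1^2 .$$

When the output is a probability vector, Pinsker's inequality turns our lower bounds into lower bounds on excess cross-entropy.

An estimator has *degree at most $D$* if, for each value of its random seed, every coordinate of its output is a sum of arbitrary functions, each depending on $a_0$ and on at most $D$ transactions. This includes all degree-$D$ polynomials in the data, regardless of the time needed to evaluate them. The class is a standard proxy for efficient statistical methods, although it does not contain every polynomial-time algorithm.

## 4. Hardness Through Two Lenses

Both constructions offer two *contenders* together with *context products* that are almost never chosen. The context gives the contenders large and nearly equal halo utilities.

**1. Low-degree estimators.** The first lens needs no complexity assumption.

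**Theorem 1.** *Fix $\delta\in(0,1)$. There is a constant $c>0$ such that every estimator of degree at most $m^{\delta^2/1000}$ satisfies the following.*

*(a) If $n\le m^{-\delta}\min\{mB^2,m^2\}$, then $\mathcal R\ge c$ on some instance in $\mathcal M(1,B)$.*

*(b) On some instance in $\mathcal M(2,B)$,*

$$\mathcal R\ \ge\ c\,\min\Big\{1,\ m^{-\delta}B\sqrt{\tfrac mn},\ \tfrac{m^{2-\delta}}{n}\Big\}.$$

*Proof sketch.* Each product carries a hidden sign. The context spells out two nearly equal integers in binary, each multiplied by the sign of one contender. Correlations involving fewer than four hidden signs are then zero or small. We show that all low-degree functions have almost the same second moments as they would on structureless data. Applying this to the estimator's error gives the bounds. See Appendices A.2 and A.3.

Once $n\ge m^3/B^2$, part (b) says that low-degree estimators gain at most a factor $\tilde O(m^\delta)$ over ignoring the rank entirely.

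**2. All polynomial-time estimators.** The second lens is cryptographic. Draw independent uniform secrets $s^1,\dots,s^4\in\mathbb Z_q^d$. A *sparse LWE sample* consists of uniform indices $(j_1,\dots,j_4)\in[d]^4$ and the value

$$s^1_{j_1}+s^2_{j_2}+s^3_{j_3}+s^4_{j_4}+e \pmod q,$$

where $e$ is fresh noise.

**Assumption 1 (4-sparse LWE with unit coefficients).** For all constants $\eta\in(0,1)$ and $C_1>0$, there are a modulus $q$ with $d^{C_1}\le q\le d^{O(1)}$ and a noise law supported on $|e|\le qd^{-C_1}$ with the following property. Polynomial-size circuits have advantage $o(1/\log d)$ in distinguishing $d^{2-\eta}$ samples from samples whose values are independent and uniform.

The exponent 2 is the usual conjectured threshold $d^{k/2}$ for $k$-sparse noisy equations, at $k=4$. Bangachev et al. (2024) give low-degree evidence for this threshold over general moduli. We need it at arbitrarily small inverse-polynomial noise, and we do not derive it from worst-case lattice problems.

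**Theorem 2.** *Suppose Assumption 1 holds, and fix $\delta\in(0,1)$. There are a constant $c>0$ and a rank $r=O(\log m)$ such that, if $B\ge\min\{m^2,m^3/\sqrt n\}$, every polynomial-time estimator has*

$$\mathcal R\ \ge\ c\,\min\{1,\ m^{2-\delta}/n\}$$

*on some instance in $\mathcal M(r,B)$.*

*Proof sketch.* One LWE sample can hide a number $\rho$ in an assortment so that a rank-four model produces a utility gap of about $\rho\cos\varphi$. The angle $\varphi$ is random and secret. A second sample, under an independent secret, hides the shortfall $\rho(1-\cos\varphi)$, and we continue in this way. The shortfall is a martingale that, with high probability, becomes negligible after $O(\log m)$ steps. We can therefore prescribe the gaps on $m^{2-\delta}$ assortments while keeping them computationally hidden. See Appendix A.4.

Ko and Li (2023) assume that all inclusion probabilities $\mathbb P(a_j=1)$ and $\mathbb P(a_j=1\mid a_{j'}=1)$, for $j\ne j'$, lie in an interval $[p,1-p]$. This condition does not remove the barrier.

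**Corollary 1.** *Let $B=m^3$ and $n\le m^{2-\delta}$. The constant lower bounds of Theorem 1(a) and, under Assumption 1, Theorem 2 hold even for assortment distributions satisfying that condition with $p=1/12$.*

## 5. Estimation and Matching Guarantees

The statistical benchmark follows from a standard covering argument.

**Proposition 1.** *On $\mathcal M(r,B)$, maximum likelihood over bounded rank-$r$ models has risk $O(rm\log m/n)$. Maximum likelihood over all matrices with entries bounded by $A+B$ runs in polynomial time and has risk $O(m^2\log m/n)$.*

When halo effects are moderate, an efficient estimator can do better than the second bound, for every assortment distribution.

**Theorem 3.** *There is a polynomial-time estimator whose risk on every instance in $\mathcal M(r,B)$ is*

$$O\Big(\min\Big\{1,\ B\sqrt{\tfrac{rm}{n}}\,\log^2m,\ \tfrac{m^2\log m}{n}\Big\}\Big).$$

*Proof sketch.* After whitening the assortments, the true parameter is a block of a positive semidefinite matrix with small trace and partly bounded diagonal. We run matrix exponentiated gradient over such matrices and average the predictions. See Appendix A.7.

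At constant rank and constant accuracy, $\tilde O(\min\{mB^2,m^2\})$ transactions therefore suffice in polynomial time. This matches the low-degree threshold in Theorem 1(a).

## 6. Conclusion

Low rank makes the statistical sample complexity of the Halo MNL nearly linear. For low-degree estimators facing arbitrary assortments, the saving shrinks as halo effects or the required accuracy grow, and it eventually falls below every polynomial factor. Under sparse LWE, the same loss occurs for all efficient estimators at logarithmic rank, when $B$ or $n$ is large enough.

Three limitations remain. At constant rank, and for the exact dependence on $B$, our lower bounds cover low-degree estimators only. The estimator of Theorem 3 runs in polynomial time, but we do not claim that it has low degree. Finally, our hard assortments are correlated with the true parameters, so the lower bounds do not apply to a retailer who offers products independently at random.

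## Broader Impact

This work is theoretical. Its instances are adversarial, and they do not measure performance on any particular retail dataset.

## References

- An, L., Li, A. A., Nemala, V., and Visotsky, G. (2025). Near-optimal real-time personalization with simple transformers. arXiv:2503.00608.
- Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
- Carpentier, A., Giancola, S. M., Giraud, C., and Verzelen, N. (2025). Low-degree lower bounds via almost orthonormal bases. Preprint.
- Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*.
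- Goldmann, M., Håstad, J., and Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*.
- Hazan, E., Kale, S., and Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *COLT*.
- Jain, A., Lin, H., and Saha, S. (2024). A systematic study of sparse LWE. IACR ePrint 2024/1589.
- Janson, S., Oleszkiewicz, K., and Ruciński, A. (2004). Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*.
- Kallus, N. and Udell, M. (2016). Revealed preference at scale: Learning personalized preferences from assortment choices. *EC*.
- Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.
- Ko, J. and Li, A. A. (2023). Modeling choice via self-attention. arXiv:2311.07607.
- Kothari, P., Mori, R., O'Donnell, R., and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.
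- Maragheh, R. Y., Chronopoulou, A., and Davis, J. M. (2018). A customer choice model with HALO effect. Preprint.
- Negahban, S., Oh, S., Thekumparampil, K. K., and Xu, J. (2018). Learning from comparisons and choices. *JMLR*.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*.
- Seshadri, A., Peysakhovich, A., and Ugander, J. (2019). Discovering context effects from raw choice data. *ICML*.
- Zhang, S., Wang, Z., Gao, R., and Li, S. (2026). DeepHalo: A neural choice model with controllable context effects. arXiv:2601.04616.
- Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## A. Proofs

### A.1 Two Preliminary Facts

Put $d=\lfloor m/\log^3m\rfloor$ and $\psi(x)=1/(1+e^{-x})$. Each lower bound is proved on average over a random instance, and hence holds for some instance.

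In our constructions, contenders have base utility $0$ and exert no halo effect. Context products have base utility $-A$ and receive no halo effect. Leftover products are never offered. A context product is thus chosen with probability at most

$$\zeta=me^{B-A}\le 1/(mn^2).$$

An *ideal* transaction draws the assortment as usual, and then draws the choice conditionally on its being a contender. The first contender wins with probability $\pi(a)=\psi(\text{gap})$, where the *gap* is its utility minus that of the second contender. This differs from its true choice probability by at most $\zeta$. The law of the true data is also at least $1-n\zeta\ge1/2$ times the law of the ideal data. Writing $\hat\pi(a)$ for the estimator's output for the first contender, we obtain

$$\mathcal R\ \ge\ \tfrac14\,\mathbb E_{\rm ideal}\big(\hat\pi(a_0)-\pi(a_0)\big)^2-\zeta^2. \tag{1}$$

Call the average of two independent uniform signs a *step*. A step takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

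**Lemma 1.** *Let $0<\epsilon\le1$ and $n\epsilon^2\le N$. Draw independent steps $\xi_1,\dots,\xi_N$ and independent uniform indices $t_0,\dots,t_n\in[N]$. For $k=1,\dots,n$, toss a coin with success probability $\psi(\epsilon\xi_{t_k})$. Any guess $\hat\pi$ based on the indices, the coins and independent side information satisfies*

$$\mathbb P\big(|\hat\pi-\psi(\epsilon\xi_{t_0})|\ge\epsilon/10\big)\ge 3/16 .$$

*Proof.* Condition on $t_0$ and on all steps other than $\xi_{t_0}$. The KL divergence between the observations under $\xi_{t_0}=0$ and under $\xi_{t_0}=1$ is $(n/N)\log\cosh(\epsilon/2)\le1/8$. Their total variation distance is therefore at most $1/4$. Since $\psi(\epsilon)-\psi(0)>\epsilon/5$, the two conditional failure probabilities sum to at least $3/4$. Each case has prior probability at least $1/4$. ∎

### A.2 An Almost Orthonormal Basis

Write $z_S=\prod_{p\in S}z_p$. A law of $(z,b)\in\{\pm1\}^K\times\{\pm1\}^2$ is *$\tau$-quiet* if $b$ is uniform and, for every $I\subseteq\{1,2\}$,

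$$\mathbb E[z_Sb_I]=0\ \text{ when $|S|$ is odd},\qquad |\mathbb E[z_Sb_I]|\le\tau\ \text{ when }|S|=2.$$

Draw a uniform *layout* $J=(j_{t,p})\in[d]^{N\times K}$. Given $J$, define a law $P$ on $w=(w_1,\dots,w_N)$ as follows. Draw uniform hidden signs $x\in\{\pm1\}^{K\times d}$, and independent pairs $(z_t,b_t)$ from a $\tau$-quiet law. Set

$$w_t=(\sigma_t,b_t),\qquad \sigma_{t,p}=z_{t,p}\,x_{p,j_{t,p}} .$$

We call $w_t$ a *block*. Let $Q$ be the uniform law on $w$, and let $\|\cdot\|_Q$ be its $L^2$ norm. A function is *$D$-local* if it is a sum of functions of at most $D$ blocks each.

**Lemma 2.** *Fix $\eta\in(0,1)$ and put $\Delta=\max\{1,N/d\}$. Suppose that*

$$K=O(\log d),\qquad N\le d^{2-\eta},\qquad \tau^2\Delta\le d^{-\eta},\qquad 1\le D\le d^{\eta^2/200}.$$

*With probability $1-o(1)$ over $J$, all $D$-local functions $g,h$ satisfy*

$$|\mathbb E_P[gh]-\mathbb E_Q[gh]|\le o(1)\,\|g\|_Q\|h\|_Q,$$

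*where the $o(1)$ does not depend on $g$ or $h$.*

*Proof.* A *cell* is a pair $(t,p)$, and its *variable* is $(p,j_{t,p})$. A *pattern* is a set of cells meeting each block in an even number of cells. A block is *light* if it contains exactly two cells of the pattern.

Let $T$ be a set of blocks. A pattern is *$T$-closed* if it avoids $T$ and each of its cells shares its variable with another cell of the pattern or with a cell in a block of $T$. Let $Y(T,s,\ell)$ count the $T$-closed patterns with $s$ cells and $\ell$ light blocks. We only consider $s\le2DK$. Put

$$k=\lceil4D\log d\rceil,\qquad R=32K^2Dk=O(D^2\log^3d).$$

*Step 1: expected counts.* Suppose $|T|\le R$, and condition on the layout $J_T$ of those blocks. A pattern with parameters $(s,\ell)$ meets at most $\ell+(s-2\ell)/4$ blocks. It is specified by its list of slots, the places where the block changes, and the blocks themselves. There are thus at most $(2K)^sN^{(s+2\ell)/4}$ such patterns.

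Reveal the variables of one pattern in order. If the pattern is $T$-closed, at least half of its cells repeat a variable already seen. Each cell does so with conditional probability at most $2R/d$. The pattern is therefore $T$-closed with probability at most $2^s(2R/d)^{s/2}$. Since $R\ge32K^2$,

$$\mathbb E[Y(T,s,\ell)\mid J_T]\le R^s\Big(\frac Nd\Big)^{\ell}\Big(\frac N{d^2}\Big)^{(s-2\ell)/4}\le R^s\min\{\Delta^\ell,\ d^{\,\ell-\eta s/4}\}. \tag{2}$$

*Step 2: closed patterns have many light blocks.* Take $T=\emptyset$ and sum (2) over $\ell<\eta s/8$. The total is at most $\sum_{s\ge2}(s+1)(Rd^{-\eta/8})^s=o(1)$. Hence, with probability $1-o(1)$, every nonempty $\emptyset$-closed pattern with at most $2DK$ cells satisfies

$$\ell\ge\eta s/8. \tag{3}$$

*Step 3: uniform counts.* Fix $|T|\le D$, $s\ge2$ and $\ell$, and write $Y=Y(T,s,\ell)$. Expand all but one factor of $Y^k$ as sums of indicators. For each resulting tuple of patterns, let $T'$ consist of $T$ and all blocks that these patterns meet. The product of their indicators is determined by $J_{T'}$, and $K|T'|+1\le R$.

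A further $T$-closed pattern splits into its cells in $T'$, for which there are at most $R^s$ choices, and a $T'$-closed remainder. The first part determines the parameters of the remainder. By (2), $\mathbb E[Y\mid J_{T'}]\le R^{2s}\Delta^\ell$. Iterating gives $\mathbb EY^k\le(R^{2s}\Delta^\ell)^k$.

By Markov's inequality, $Y>eR^{2s}\Delta^\ell$ has probability at most $e^{-k}\le d^{-4D}$. There are at most $d^{3D}$ triples $(T,s,\ell)$. So with probability $1-o(1)$,

$$Y(T,s,\ell)\le R^{3s}\Delta^\ell\quad\text{for all }|T|\le D,\ s\le 2DK\text{ and }\ell. \tag{4}$$

The case $s=0$ is immediate.

*Step 4: the Gram matrix.* Fix a layout satisfying (3) and (4). The multilinear monomials in $w$ that involve at most $D$ blocks form a $Q$-orthonormal basis of the $D$-local functions. Let $\Gamma_{\chi,\chi'}=\mathbb E_P[\chi\chi']$. It suffices to show that $\|\Gamma-\mathrm{Id}\|=o(1)$.

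For $\chi\ne\chi'$, write $\chi\chi'=\prod_t(\sigma_t)_{S_t}(b_t)_{I_t}$ and $\mathcal C=\{(t,p):p\in S_t\}$. Then

$$\Gamma_{\chi,\chi'}=\mathbb E\Big[\prod_{(t,p)\in\mathcal C}x_{p,j_{t,p}}\Big]\prod_t\mathbb E[z_{S_t}b_{I_t}].$$

This vanishes unless $\mathcal C$ is a nonempty $\emptyset$-closed pattern and $I_t=\emptyset$ whenever $S_t=\emptyset$. If $\mathcal C$ has $s$ cells and $\ell$ light blocks, the entry has magnitude at most $\tau^\ell$.

Let $\ell_1$ count the light blocks not involved in $\chi$, and let $\ell_2$ count those not involved in $\chi'$. Then $\ell_1+\ell_2\le\ell$. Split $\Gamma-\mathrm{Id}$ into pieces according to $(s,\ell,\ell_1,\ell_2)$.

Fix one piece and a monomial $\chi$ with block set $T$. A nonzero entry in row $\chi$ is determined by:

- the cells of $\mathcal C$ in $T$, with at most $R^s$ choices;
- the $T$-closed remainder, with at most $R^{3s}\Delta^{\ell_1}$ choices by (4);
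- the sets $I_t$, with at most $2^s$ choices.

Each row thus has at most $(2R^4)^s\Delta^{\ell_1}$ nonzero entries. Symmetrically, each column has at most $(2R^4)^s\Delta^{\ell_2}$. The operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. By (3), the piece has norm at most

$$(2R^4)^s(\tau^2\Delta)^{\ell/2}\le\big(2R^4d^{-\eta^2/16}\big)^s.$$

There are at most $(s+1)^3$ pieces for each $s\ge2$, and $R^4\le d^{\eta^2/25+o(1)}$. The norms therefore sum to $o(1)$. ∎

### A.3 Proof of Theorem 1

**The assortments.** Let $M=2^L\le\sqrt m$, to be chosen below. For $X\in\{0,\dots,M-1\}$, let $\operatorname{bits}(X)\in\{\pm1\}^L$ be its binary expansion, with $0$ written as $-1$. Put $\operatorname{val}(v)=\sum_{l=0}^{L-1}2^{l-1}v_l$, so that $\operatorname{val}(\operatorname{bits}(X))=X-(M-1)/2$.

Draw a step $\xi$, and then draw $(X,X')$ uniformly among pairs with $X-X'=\xi$. Draw independent uniform signs $u,u'$, and set

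$$z=(u,v,u',v'),\qquad v=u\operatorname{bits}(X),\quad v'=u'\operatorname{bits}(X').$$

This vector has $K=2L+2$ *slots*, divided into two halves $(u,v)$ and $(u',v')$.

There is one product for each $(p,j,\sigma)\in[K]\times[d]\times\{\pm1\}$. Given uniform hidden signs $x$, its *type* is $\sigma x_{p,j}$. To draw an assortment, draw $z$ and uniform indices $j_p$, and offer the products $(p,j_p,z_px_{p,j_p})$. Their types form the vector $z$. The slots of $u$ and $u'$ hold the first and second contenders.

For $S\subseteq[K]$, let $S_1,S_2$ be its parts in the two halves. Then $z_S$ equals $u^{|S_1|}(u')^{|S_2|}$ times a product of bits of $X$ and $X'$. So $\mathbb E[z_S\mid\xi]=0$ unless both parts have even size. If they do and $|S|=2$, then $z_S$ is a nonempty product of bits of just one integer. Given $\xi$, that integer is uniform on $M$ or $M-1$ values. With $\tau=2/M$, we conclude that

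$$\mathbb E[z_S\mid\xi]=0\ \text{ for odd }|S|,\qquad|\mathbb E[z_S\mid\xi]|\le\tau\ \text{ for }|S|=2. \tag{5}$$

We apply Lemma 2 with $\eta=\delta/2$. For large $m$, it covers locality $m^{\delta^2/1000}+1$.

**Part (a).** Let $M$ be the largest power of two not exceeding $\min\{B,\sqrt m\}$, and let $N=n+1$. The hypothesis gives $M^2\ge m^\delta n/(4m)$. Thus $N\le d^{2-\eta}$ and $\tau^2\Delta\le d^{-\eta}$.

Let a contender's entry of $U$ be its type. Let a context product for digit $l$ have, as its entry of $V$, its type times $2^{l-2}$. All other entries are zero. This is an instance in $\mathcal M(1,B)$, and its gap is

$$f=\tfrac12(u-u')\big(\operatorname{val}(v)+\operatorname{val}(v')\big)=\xi\,\mathbf 1\{u\ne u'\}.$$

Let $b_1=\pm1$ record the ideal choice, and let $b_2$ be an independent uniform sign. With $\gamma=\tanh(1/2)$,

$$\mathbb E[b_1\mid z]=\gamma f=\tfrac\gamma2(\xi-uu'\xi).$$

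We check that $(z,b)$ is $\tau$-quiet. The vector $b$ is uniform because $\mathbb Ef=0$. In view of (5), it remains to consider $\mathbb E[z_Suu'\xi]$. This vanishes unless $|S_1|$ and $|S_2|$ are both odd. If so and $|S|=2$, then $z_Suu'$ is a product of zero, one or two bits. Complementing both integers and negating $\xi$ preserves their joint law, so the expectation vanishes for zero or two bits. For one bit, its magnitude is at most $1/(M-1)\le\tau$. Quietness follows.

The $n$ ideal transactions and the query, together with the query's unseen choice $b^*$, now have the law $P$ of Lemma 2. Fix a layout for which the lemma holds. The function $g=2\hat\pi(a_0)-1$ has the required locality. It does not involve $b^*$, so $\mathbb E_Q[gb^*]=0$. With $f$ denoting the query's gap, we also have $\mathbb E_P[gb^*]=\gamma\,\mathbb E_P[gf]$ and $\mathbb Ef^2=1/4$. Therefore

$$4\,\mathbb E_P(\hat\pi-\pi)^2=\mathbb E_P(g-\gamma f)^2\ge\tfrac12\|g\|_Q^2-o(1)\|g\|_Q+\tfrac{\gamma^2}4\ge\tfrac{\gamma^2}4-o(1).$$

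Averaging over layouts and applying (1) proves (a).

**Part (b).** Let $\epsilon^2$ be the minimum in the statement, so that $1/n\le\epsilon^2\le1$. Put $N=\lceil n\epsilon^2\rceil$, and let $M$ be the largest power of two not exceeding $\min\{B/\epsilon,\sqrt m\}$.

The inequality $\epsilon^2\le m^{-\delta}B\sqrt{m/n}$ implies both $B^2/\epsilon^2\ge m^\delta$ and $B^2/\epsilon^2\ge m^{2\delta}n\epsilon^2/m$. Since also $n\epsilon^2\le m^{2-\delta}$,

$$M^2\ge\tfrac14m^\delta\max\{1,n\epsilon^2/m\}.$$

Again $N\le d^{2-\eta}$ and $\tau^2\Delta\le d^{-\eta}$.

Draw $N$ assortments as above, and let $\mathcal A$ be uniform on this list. Use one column of $U$ and $V$ for each half of the slots. In that column, a contender's entry of $U$ is its type, and a digit-$l$ context product's entry of $V$ is its type times $\epsilon2^{l-1}$. All other entries are zero. Halo utilities have magnitude at most $\epsilon M/2\le B$, so the instance lies in $\mathcal M(2,B)$. Its gap is

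$$\epsilon u\operatorname{val}(v)-\epsilon u'\operatorname{val}(v')=\epsilon\xi.$$

Generate each step as $\xi=(b_1+b_2)/2$. By (5), $(z,b)$ is $\tau$-quiet.

Fix a layout for which Lemma 2 holds. Also fix the list positions $t_0,\dots,t_n$ of the query and the transactions, and independent uniform variables used to generate the ideal choices. Transaction $k$ is then a function of block $w_{t_k}$ alone. Hence

$$g=\hat\pi(a_0)-\psi(\epsilon\xi_{t_0})$$

has the required locality, and Lemma 2 gives $\mathbb E_Pg^2\ge\frac12\mathbb E_Qg^2$.

Now average over the list positions and the uniform variables. Under $Q$, the listed assortments are independent of the steps, so Lemma 1 gives $\mathbb E_Qg^2\ge3\epsilon^2/1600$. Averaging over layouts and applying (1) proves (b). ∎

### A.4 Proof of Theorem 2

Set

$$N=\lfloor m^{2-\delta}\rfloor,\quad\epsilon^2=\min\{1,N/n\},\quad L=\lceil24(C+4)\log m\rceil,\quad\lambda=B/L.$$

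The hypothesis on $B$ gives $N\epsilon\le m^{-\delta}B$. Apply Assumption 1 with $\eta=\delta/2$ and $C_1=3C+3$. Write $\omega(s)=\exp(2\pi\mathrm i s/q)$.

**The model.** Let $\mathcal D=\{\pm2^{-k},\pm\mathrm i2^{-k}:1\le k\le k_0\}$, for a sufficiently large $k_0=O(\log m)$. Truncating binary expansions gives, for each $h\in\mathbb Z_q$, a subset $\mathcal D(h)\subseteq\mathcal D$ whose sum has modulus at most 1 and lies within $d^{-C_1}$ of $\omega(h)$.

There are $d$ first contenders, indexed by $i$, and $d$ second contenders, indexed by $i'$. For each *level* $l\in[L]$, draw independent secrets $s^{l,1},\dots,s^{l,4}$ and introduce two families of context products:

- Product $(l,j,\nu)$, for $j\in[d]$ and $\nu\in\mathcal D$, has effect $\lambda\operatorname{Im}[\omega(-s^{l,1}_i)\,\omega(-s^{l,2}_j)\,\nu]$ on first contender $i$.
- Product $(l,j')$, for $j'\in[d]$, has effect $\lambda\operatorname{Im}[\omega(s^{l,3}_{i'})\,\omega(s^{l,4}_{j'})]$ on second contender $i'$.

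All other effects are zero. Each family contributes rank at most two, so the total rank is at most $r=4L$. The number of products used is $O(d\log^2m)=o(m)$.

**The assortments.** Draw independent steps $\xi_1,\dots,\xi_N$. For each $t\in[N]$, construct $a^{(t)}$ as follows. Offer uniformly random contenders $i,i'$, and put $\rho_0=\epsilon\xi_t$. Then, for $l=1,\dots,L$:

1. Clip $\rho_{l-1}$ to $[-\lambda,\lambda]$, call the result $\bar\rho$, and set $\theta_l=2\arcsin(\bar\rho/(2\lambda))$. Compute an integer $\mu_l$ within 1 of $q\theta_l/(2\pi)$.
2. Draw uniform indices $j,j'$ and fresh noise $e$, and set
$$h=s^{l,1}_i+s^{l,2}_j+s^{l,3}_{i'}+s^{l,4}_{j'}+e+\mu_l \pmod q.$$
3. Offer $(l,j')$ and all products $(l,j,\nu)$ with $\nu\in\mathcal D(h)$.
4. With $\varphi_l=2\pi(s^{l,3}_{i'}+s^{l,4}_{j'})/q$, set
$$\rho_l=\rho_{l-1}\big(1-\cos(\varphi_l+\theta_l/2)\big).$$

The real-valued maps involved have polynomially bounded Lipschitz constants, so polynomially many bits of precision suffice to compute each $\mu_l$.

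Let $\mathcal A$ be uniform on the list. Each level contributes at most $\lambda$ in magnitude to any product's halo utility. The instance therefore always lies in $\mathcal M(r,B)$.

**The gaps are correct.** Fix $t$. The angle $\varphi_l$ is uniform on $q$ equally spaced values and independent of the earlier levels, which determine $\theta_l$. Thus $\cos(\varphi_l+\theta_l/2)$ has conditional mean $0$ and conditional second moment $1/2$.

It follows that $|\rho_l|$ is a nonnegative martingale starting at a value at most $\epsilon$. By the maximal inequality and a union bound, the probability that clipping ever occurs is at most $N\epsilon/\lambda\le Lm^{-\delta}=o(1)$.

For $|x|\le1$,

$$1-\frac x2-\sqrt{1-x}=\frac{x^2/4}{1-x/2+\sqrt{1-x}}\ge\frac{x^2}{12}.$$

Hence $\mathbb E\sqrt{|\rho_L|}\le(23/24)^L\le m^{-C-4}$. By Markov's inequality, $|\rho_L|\le(mn)^{-2}$ for every $t$, except with probability at most $Nmn\cdot m^{-C-4}=o(1)$.

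Without clipping, level $l$ contributes to the gap the amount

$$\lambda\big(\sin(\varphi_l+\theta_l)-\sin\varphi_l\big)=2\lambda\sin(\theta_l/2)\cos(\varphi_l+\theta_l/2)=\rho_{l-1}-\rho_l,$$

up to an error of $(4\pi+1)\lambda d^{-C_1}$ from noise, rounding and truncation. The sum telescopes, and the errors total at most $14Bd^{-C_1}\le(mn)^{-2}$. So with probability $1-o(1)$,

$$|\operatorname{gap}(a^{(t)})-\epsilon\xi_t|\le2(mn)^{-2}\quad\text{for all }t. \tag{6}$$

**The gaps are hidden.** Let $\mathsf H_l$ be the joint law of the steps and the assortments when every value $h$ at levels above $l$ is replaced by an independent uniform element. Then $\mathsf H_L$ is our construction. Under $\mathsf H_0$, the assortments are independent of the steps.

Suppose we are given $N$ challenge samples with indices $(i,j,i',j')$. Use $i,i'$ as the contenders. Draw the steps and generate the levels below $l$ with secrets of our own. This determines $\mu_l$ for every assortment. At level $l$, use the indices $j,j'$ and add $\mu_l$ to the challenge value. At higher levels, use uniform values.

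The result has law $\mathsf H_l$ if the challenge consists of LWE samples, and law $\mathsf H_{l-1}$ if it is uniform. Since $L=O(\log d)$, Assumption 1 implies that polynomial-size circuits distinguish $\mathsf H_L$ from $\mathsf H_0$ with advantage $o(1)$.

**The risk.** Given the steps and the assortments, simulate $n$ transactions in which the first contender of $a^{(t)}$ wins with probability $\psi(\epsilon\xi_t)$, and the second contender wins otherwise. Run the estimator on a random query $a^{(t_0)}$, and test whether $|\hat\pi-\psi(\epsilon\xi_{t_0})|\ge\epsilon/10$.

Under $\mathsf H_0$, this event has probability at least $3/16$ by Lemma 1. The test runs in polynomial time, so the event has probability at least $3/16-o(1)$ under $\mathsf H_L$.

When (6) holds, the simulated transactions are within total variation $o(1)$ of the true ones, and $\psi(\epsilon\xi_t)$ is within $o(\epsilon)$ of the true choice probability. On true data, the estimator therefore errs by at least $\epsilon/20$ with probability at least $3/16-o(1)$. Its risk is $\Omega(\epsilon^2)$. ∎

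### A.5 Proof of Corollary 1

Use either construction with halo bound $m^2$. Halo utilities then have magnitude at most $B=m^3$ on every assortment. Turn two leftover products into *anchors*, which have base utility $A$ and neither exert nor receive halo effects.

With probability $1/2$, draw an original assortment. Otherwise draw a *filler*, which is uniform among assortments containing at least one anchor. For $j\ne j'$, the events $\{a_j=1,a_{j'}=1\}$ and $\{a_j=0,a_{j'}=1\}$ each have probability at least $1/12$. This gives the required inclusion probabilities.

On a filler, an anchor is chosen except with probability $\zeta$. Conditionally on this event, the choice is uniform among the offered anchors. Extend the definition of ideal transactions accordingly, so that ideal fillers are independent of the instance.

An estimator for the mixture now yields one for the original ideal data, by replacing each transaction with an ideal filler with probability $1/2$. This preserves both degree and polynomial running time. The mixture's query is an original assortment with probability $1/2$. The preceding proofs therefore apply, with the loss of a constant factor. ∎

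### A.6 Proof of Proposition 1

Let $\mathcal H$ be a family of matrices containing the true $H$. Let $\mathcal N$ be a finite set such that every $H_1\in\mathcal H$ has a neighbor $H_2\in\mathcal N$ with $\|(H_1-H_2)a\|_\infty\le1/n$ for all $a$. The log choice probabilities of neighbors differ by at most $2/n$.

Let $\hat H$ maximize the log-likelihood $\mathcal L$ over $\mathcal H$ to within 1. Its neighbor $\tilde H$ satisfies $\mathcal L(\tilde H)\ge\mathcal L(H)-3$.

Put $h^2(H')=\mathbb E_a\|\sqrt{p_{H'}(a)}-\sqrt{p_H(a)}\|_2^2$. For a fixed $H'$, Markov's inequality applied to the square root of the likelihood ratio gives

$$\mathbb P\big(\mathcal L(H')\ge\mathcal L(H)-3\big)\le e^{3/2}\big(1-h^2(H')/2\big)^n.$$

Thus $\mathbb P(h^2(\tilde H)\ge x)\le|\mathcal N|e^{3/2-nx/2}$. Integrating, and using $\|p-p'\|_1^2\le4\|\sqrt p-\sqrt{p'}\|_2^2$, shows that $\hat H$ has risk $O((1+\log|\mathcal N|)/n)$.

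For the full model, a grid gives $\log|\mathcal N|=O(m^2\log m)$. The estimator maximizes a concave function over a box, which takes polynomial time.

For the low-rank model, impose the bounds on $\alpha$ and on the entries of $UV^\top$. Choose a basis of rows of $UV^\top$ with maximal volume. By Cramer's rule, this gives a factorization in which the entries of $U$ are bounded by 1 and those of $V$ by $B$. A grid on $(\alpha,U,V)$ then gives $\log|\mathcal N|=O(rm\log m)$. ∎

### A.7 Proof of Theorem 3

Every probability forecast has risk at most 4. By Proposition 1, it suffices to attain the middle bound and then use whichever estimator has the better guarantee.

**Whitening.** Put $\bar a=(a,1)$ and $W=(UV^\top,\alpha)$. The utilities of offered products are the corresponding entries of $W\bar a$. The matrix $W$ has rank at most $r+1$, and $\|W\bar a\|_\infty\le G:=A+B$ on the support of $\mathcal A$. Including the query, define

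$$\Sigma=\frac1{n+1}\sum_{t=0}^n\bar a_t\bar a_t^\top,\qquad x_t=(\Sigma^{+})^{1/2}\bar a_t,\qquad\Theta^*=W\Sigma^{1/2},$$

where $\Sigma^+$ is the pseudoinverse. Then $\Theta^*x_t=W\bar a_t$, the rows of $\Theta^*$ have norm at most $G$, and $\sum_tx_tx_t^\top\preceq(n+1)I$.

**The feasible set.** Let $\beta=G\sqrt{(r+1)/m}$. Let $\mathcal K$ consist of the positive semidefinite matrices

$$Z=\begin{pmatrix}Z^{11}&\Theta\\ \Theta^\top&Z^{22}\end{pmatrix},\qquad\Theta\in\mathbb R^{m\times(m+1)},$$

with $Z^{11}_{ii}\le\beta$ for all $i$ and $\operatorname{tr}Z\le(2m+1)\beta$.

Let $\Pi$ project onto the row space of $\Theta^*$. Stack $(\sqrt\beta/G)\Theta^*$ above $(G/\sqrt\beta)\Pi$ to form a matrix $F$. Then $Z^*=FF^\top$ has off-diagonal block $\Theta^*$. Its upper diagonal entries are at most $\beta$, and its lower block has trace at most $m\beta$. Hence $Z^*\in\mathcal K$.

**The algorithm.** Put $\gamma=n^{-1/2}$, $T=\lceil n/2\rceil$ and $Z_1=\beta I$. In round $t\le T$, let $p_t(a_k)$ be the softmax of $\Theta_tx_k$ over the products in $a_k$. Set

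$$g_t=p_t(a_t)-y_t,\qquad E_t=\frac12\begin{pmatrix}0&g_tx_t^\top\\x_tg_t^\top&0\end{pmatrix},$$

$$Z_{t+1}=\operatorname*{argmin}_{Z\in\mathcal K}\ \Phi\big(Z,\exp(\log Z_t-\gamma E_t)\big),$$

where $\Phi(Z,Z')=\operatorname{tr}(Z\log Z-Z\log Z'-Z+Z')$. Return $\hat p(a_0)=T^{-1}\sum_{t\le T}p_t(a_0)$. As in Hazan et al. (2012), each update is a convex program solvable to the required precision in polynomial time.

**Regret.** We have $\|g_t\|_1\le2$, $\|g_t\|_2^2\le2$ and $\|x_t\|_2^2\le n+1$, so $\gamma\|E_t\|\le1$. The Pythagorean inequality for $\Phi$, the Golden–Thompson inequality, and $e^{-x}\le1-x+x^2$ on $[-1,1]$ give

$$\Phi(Z^*,Z_{t+1})-\Phi(Z^*,Z_t)\le-\gamma\langle Z_t-Z^*,E_t\rangle+\gamma^2\langle Z_t,E_t^2\rangle.$$

The trace bound gives $\Phi(Z^*,Z_1)=O(m\beta\log m)$. Summing over $t$,

$$\sum_{t\le T}\langle Z_t-Z^*,E_t\rangle\le O(m\beta\sqrt n\log m)+\gamma\sum_{t\le T}\langle Z_t,E_t^2\rangle. \tag{7}$$

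Since $g_t^\top Z^{11}_tg_t\le\beta\|g_t\|_1^2$, we have

$$\langle Z_t,E_t^2\rangle\le\beta\|x_t\|_2^2+\tfrac12x_t^\top Z^{22}_tx_t.$$

Condition on the multiset of all $n+1$ assortments and on the first $t-1$ transactions. This fixes $\Sigma$ and $Z_t$, while $a_t$ is uniform among the remaining $n+2-t$ assortments. The conditional mean of $x_tx_t^\top$ is therefore at most $2I$. It follows that $\mathbb E\langle Z_t,E_t^2\rangle=O(m\beta)$, so the right side of (7) has expectation $O(m\beta\sqrt n\log m)$.

**Risk.** The log loss in round $t$ is convex in $Z$, with gradient $E_t$ at $Z_t$. The matrix $Z^*$ gives the true choice probabilities. Thus (7) implies

$$\sum_{t\le T}\mathbb E\,\mathrm{KL}\big(p_H(a_t)\,\|\,p_t(a_t)\big)=O(G\sqrt{rmn}\log m).$$

Exchanging $a_t$ with $a_0$ changes neither $\Sigma$ nor $Z_t$. We may therefore replace $a_t$ by $a_0$ in each term. Convexity, Pinsker's inequality and $G=O(B\log m)$ now give $\mathcal R=O(B\sqrt{rm/n}\,\log^2m)$. ∎
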